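# STATE-DEPENDENT NOISE AND THE STRUCTURAL PROPERTIES OF STOCHASTIC DYNAMIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adding state-independent noise to the state of a dynamic program preserves monotonicity, convexity, and supermodularity. We ask which properties leave room for noise that depends on the state. We study properties of functions on $\mathbb R^n$ defined by a pointed cone of constant-coefficient differential inequalities of one order, and additive noise that has a continuously varying law and bounded moments. When the state dependence is confined to a bounded region, the answer is determined by the extreme inequalities of the cone. If there are finitely many, the degree of their least common multiple is the lowest order at which a moment of the noise can vary. If there are infinitely many, no moment can vary. The same classification holds if we ask only that infinite-horizon value functions inherit the property at a single discount factor. For convexity, no confinement is needed: in two or more dimensions, noise whose expected size grows sublinearly preserves convexity only if its law is independent of the state.

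*Subject classifications:* Dynamic programming: structural properties. Probability: stochastic convexity, Markov transitions.

## 1. INTRODUCTION

Structural results for dynamic programs usually rest on two hypotheses, one about rewards and one about transitions. Smith and McCardle (2002) gave this pattern a general form. For any closed convex cone property $P$, the value function of a Markov reward process inherits $P$ from the rewards provided the transitions satisfy a stochastic version of $P$, that is, provided taking conditional expectations preserves $P$. The hypothesis on rewards can be read off the model. The hypothesis on transitions concerns every function with property $P$, and it is much less clear which models satisfy it.

In all three of their examples, Smith and McCardle verify stochastic convexity by one device. Changing the variables in which convexity is claimed shifts the distribution of the next state and leaves its shape alone. They call this the "linear translation property." Our question is whether anything else could have worked. For which properties $P$ can the noise depend on the state, and how much? We find that the answer turns on whether $P$ is described by finitely or infinitely many differential inequalities. Supermodularity and $L^\natural$-convexity are of the first kind, and joint convexity in two or more variables is of the second.

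We describe two applications in §2 and define our properties and transitions in §3. The main results are in §4. For noise with bounded moments, a continuously varying law, and localized state dependence, we show that a transition preserves a system of inequalities only if it preserves each extreme inequality separately (Proposition 1). This leads to a classification of the properties that allow state-dependent noise, with the exact order of the first moment that may vary (Proposition 4). For convexity along a set of directions we remove the localization assumption (Proposition 5). For joint convexity we also remove the continuity and higher moment assumptions (Proposition 6). In §§5 and 6 we show that these restrictions bind on the value functions themselves, so they cannot be avoided by using a different method of proof.

Most work on stochastic convexity supplies sufficient conditions; see Shaked and Shanthikumar (1988), Meester and Shanthikumar (1999), and Feng and Shanthikumar (2018). Necessary conditions have mainly been developed in continuous time, one property at a time. Herbst and Pitt (1991) study monotone diffusions. One-dimensional martingale diffusions preserve convexity very generally (Bergman et al. 1996), while multidimensional diffusions rarely do (Janson and Tysk 2004, Lions and Musiela 2006). Ekström and Tysk (2007) prove a rigidity result for jump-diffusions with finitely many jump sizes, under restrictions on the volatilities. Hofstätter and Knoerr (2023) classify additive maps on convex functions in one variable, and in several variables under symmetry assumptions.

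The closest predecessor is Janson and Tysk (2004), who found that convexity rules out spatially varying bounded coefficients for parabolic equations in two or more dimensions. Proposition 6 is a counterpart for arbitrary discrete-time transitions, which need not come from any generator. Proposition 1 rests on an intertwining relation between a transition and a differential operator. Such relations are a known way of proving that a property is preserved (see, e.g., Chafaï and Joulin 2013), and we show that in our setting they are also necessary. To our knowledge, the classification across properties and the moment threshold are new.

## 2. EXAMPLE APPLICATIONS

Both examples modify models in Smith and McCardle (2002) by letting the noise depend on the state.

### 2.1. A Mine with Several Metals

An operating mine yields $n$ metals. Given the vector $x$ of log-prices, next period's vector is $\kappa x+\tilde z(x)$, where $0<\kappa\le1$ allows for mean reversion. Volatilities and correlations may vary with prices, but $\mathrm E|\tilde z(x)|$ is bounded. We will show that, for $n\ge2$, the mine's value is convex for every increasing convex Lipschitz reward only if the law of $\tilde z(x)$ does not depend on $x$.

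### 2.2. Inventory with Stock-Dependent Demand

A firm holds inventories $x\in\mathbb R^n$, with backlogs counted as negative, and orders $a\ge0$. The demand $\tilde\zeta(x+a)$ may depend on the stock on offer. With $k$ periods remaining, the optimal cost is
$$
v_k(x)=\inf_{a\ge0}\big\{c(a)+\mathrm E[(l+\delta v_{k-1})(x+a-\tilde\zeta(x+a))]\big\},\qquad v_0=0. \tag{1}
$$
Here $\delta>0$, and the ordering cost $c$ and the loss $l$ are nonnegative, convex, and Lipschitz. We will show that, for two or more products and under mild conditions on demand, any stock dependence destroys convexity for some such costs. Some stock dependence is permissible if $c$ is separable and $l$ is $L^\natural$-convex.

## 3. DIFFERENTIAL PROPERTIES

### 3.1. Definitions

A *form* is a real homogeneous polynomial $p(\xi)$ on $\mathbb R^n$, and $H_s$ is the space of forms of degree $s$. We write $p(\partial)$ for the operator obtained by replacing each $\xi_i$ with $\partial/\partial x_i$. Let $\mathcal C$ be the continuous functions on $\mathbb R^n$ with at most polynomial growth. We say $f\in\mathcal C$ *satisfies* $P_p$ if $p(\partial)f\ge0$ in the sense of distributions.

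**Definition 1.** Let $s\ge1$ and let $\Gamma\subset H_s$ be a nonzero closed convex cone with $\Gamma\cap(-\Gamma)=\{0\}$. A function $f\in\mathcal C$ satisfies the *differential property* $P$ with cone $\Gamma$ if it satisfies $P_p$ for every $p\in\Gamma$.

If $p$ is a product of linear forms, $P_p$ says that the corresponding iterated differences of $f$ are nonnegative. When $\Gamma$ is generated by such products, as in all of our examples, $P$ is therefore a closed convex cone property in the sense of Smith and McCardle, restricted to $\mathcal C$.

### 3.2. Extreme Inequalities

Fix a linear functional $M_0$ on $H_s$ that is positive on $\Gamma\setminus\{0\}$. The set $B=\{p\in\Gamma:M_0(p)=1\}$ is compact and convex. Let $\mathcal E$ be the closure of its set of extreme points. We call the members of $\mathcal E$ the *extreme forms*. Since they generate $\Gamma$, a function satisfies $P$ exactly when it satisfies $P_p$ for all $p\in\mathcal E$.

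**Definition 2.** The *threshold* $m(P)$ is the degree of the least common multiple of the extreme forms, or $\infty$ if they have no nonzero common multiple. The *zero set* of $P$ is
$$
\mathcal N=\{\xi\in\mathbb R^n:p(\xi)=0\text{ for some }p\in\mathcal E\}.
$$

A nonzero polynomial has finitely many divisors up to scalars. Thus $m(P)$ is finite if and only if $\mathcal E$ is finite, that is, if and only if $\Gamma$ is polyhedral.

**Table 1.** Thresholds of some properties. Extreme forms are shown up to positive scalars, and $i\ne j$.

| Property | Extreme forms | $m(P)$ | Is $\mathcal N=\mathbb R^n$? |
|---|---|---|---|
| Increasing | $\xi_i$ | $n$ | No |
| Supermodular, $n\ge2$ | $\xi_i\xi_j$ | $n$ | No |
| $L^\natural$-convex | $-\xi_i\xi_j,\ \ \xi_i(\xi_1+\dots+\xi_n)$ | $n+1$ | No |
| Componentwise convex | $\xi_i^2$ | $2n$ | No |
| Directionally convex | $\xi_i^2,\ \ \xi_i\xi_j$ | $2n$ | No |
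| Convex and supermodular, $n=2$ | $\xi_1\xi_2,\ \ (a\xi_1-b\xi_2)^2$ with $a,b\ge0$ | $\infty$ | No |
| Convex, $n\ge2$ | $(u\cdot\xi)^2$ with $u\neq0$ | $\infty$ | Yes |

In the first five rows the generators are linearly independent and hence extreme. In the last two rows we use the fact that squares are extreme among nonnegative quadratic forms. In the sixth row, evaluation at $(b,a)$ shows that $\xi_1\xi_2$ cannot appear in a decomposition of $(a\xi_1-b\xi_2)^2$ when $a,b>0$, and no listed form vanishes at $(1,-1)$.

### 3.3. Transitions

Until §4.4, the state following $x$ is $x+\tilde z(x)$. We write $\nu_x$ for the law of the noise and
$$
Tf(x)=\mathrm E[f(x+\tilde z(x))].
$$
The transition is a *translation* if $\nu_x$ does not depend on $x$. It *preserves* a property if $Tf$ has the property whenever $f\in\mathcal C$ does. Translations preserve every differential property.

**Definition 3.** A transition is *regular* if $\nu_x$ is weakly continuous in $x$ and $\sup_x\mathrm E|\tilde z(x)|^j<\infty$ for all $j$. It is *localized* if it is regular and there is a regular translation $T_0$ such that $Tf-T_0f$ is integrable over $\mathbb R^n$ for every $f\in\mathcal C$. The noise law $\nu$ of $T_0$ is the *reference law*.

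The main example is a regular transition with $\nu_x=\nu$ outside a bounded set. We will need the extra generality in §5.

A regular transition maps $\mathcal C$ into itself. To show that it preserves $P_p$, it suffices to consider *smooth* $f$, by which we mean that all derivatives of $f$ belong to $\mathcal C$. Indeed, the mollifications of $f$ are smooth, inherit $P_p$, and converge to $f$ under a common polynomial bound.

## 4. TRANSITIONS THAT PRESERVE A PROPERTY

### 4.1. Decoupling the Inequalities

One might expect a conjunction of inequalities to be easier to preserve than its members, since each inequality for $Tf$ can draw on all of the inequalities for $f$. Our first result says that, under either of two conditions, no such help is available.

**Proposition 1.** *Let $P$ be a differential property and $T$ a regular transition. Suppose that either*

*(a) $T$ is localized, or*

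*(b) $\Gamma$ is generated by the squares $(u\cdot\xi)^2$, with $u$ ranging over a closed set of unit vectors.*

*Then $T$ preserves $P$ if and only if it preserves $P_p$ for every extreme form $p$.*

The proof is in the appendix. It first represents an average of $p(\partial)Tf$ as a positive mixture of the quantities $q(\partial)f(y)$, for $q\in\Gamma$. A single polynomial test function then shows that only $q=p$ can occur.

### 4.2. Localized Noise

The proposition is useful because a single inequality can be applied to both $f$ and $-f$ whenever $p(\partial)f=0$.

**Proposition 2.** *If a localized transition preserves $P$, then*
$$
Tf=T_0f\quad\text{whenever } f\in\mathcal C \text{ and } p(\partial)f=0\text{ for some }p\in\mathcal E. \tag{2}
$$
*Condition (2) implies that, for every state $x$,*

*(a) the characteristic functions of $\nu_x$ and $\nu$ agree on $\mathcal N$, and*

*(b) for every $j$, the form $w(\xi)=\int(\xi\cdot z)^j\,(\nu_x-\nu)(dz)$ is divisible by every extreme form.*

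**Proof.** Suppose $p(\partial)f=0$. Proposition 1 gives $p(\partial)Tf=0$, and clearly $p(\partial)T_0f=0$. The function $g=Tf-T_0f$ is continuous and integrable, and its Fourier transform vanishes wherever $p\ne0$. Hence $g=0$, which is (2).

Applying (2) to $f(\cdot-x)$ and evaluating at $x$ gives
$$
\int f\,d\nu_x=\int f\,d\nu\qquad\text{whenever }p(\partial)f=0. \tag{3}
$$
Taking $f(z)=\cos(\xi\cdot z)$ and $f(z)=\sin(\xi\cdot z)$ with $p(\xi)=0$ proves (a).

For (b), give $H_j$ the Fischer inner product $\langle q,f\rangle=q(\partial)f$. Multiplication by $p$ is adjoint to $p(\partial)$. The orthogonal complement of $\{f\in H_j:p(\partial)f=0\}$ is therefore the set of multiples of $p$ in $H_j$, which is $\{0\}$ if $j<s$. For $f\in H_j$ we have $(z\cdot\partial)^jf=j!\,f(z)$, so
$$
\langle w,f\rangle=j!\int f\,d(\nu_x-\nu).
$$
By (3), $w$ lies in this orthogonal complement. $\square$

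Conversely, a common multiple of the extreme forms can be used to build state-dependent noise. We state the construction in a form that will also serve in §4.3.

**Proposition 3.** *Let $W$ be a subspace of $\mathbb R^n$ and $L$ a nonzero form of degree $m\ge1$. There is a regular transition with uniformly bounded noise such that*

*(a) it preserves $P_p$ if $p$ divides $L$, and also if $p(\partial)$ involves only derivatives along $W$;*

*(b) $\nu_x$ is the same for all $x$ at distance at least one from $W$; and*

*(c) some moment of order $m$ is nonconstant along every direction outside $W$.*

**Proof.** Let $x_W$ be the orthogonal projection of $x$ on $W$. Choose $h,\psi\in C_c^\infty$ supported in the unit ball, with $h(0)=1$ and $\int\psi=1$, and put
$$
g(x,y)=h(x-x_W)\,\psi(y-x_W).
$$
This function vanishes unless $|y-x|\le2$, and each of its derivatives is bounded. Let $\rho$ be a continuous, compactly supported probability density that is positive on the closed ball of radius two. Give the next state the density
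$$
\pi(x,y)=\rho(y-x)+\varepsilon L(-\partial_y)g(x,y).
$$
For small $\varepsilon>0$ this is nonnegative, and it integrates to one because $m\ge1$. The transition is regular, has bounded noise, and satisfies (b).

If $L=pq$ and $f$ is smooth, integration by parts gives
$$
p(\partial)Tf(x)=\int\big[\rho(y-x)+\varepsilon\,p(\partial_x)q(-\partial_y)g(x,y)\big]\,p(\partial)f(y)\,dy .
$$
Up to scalars there are finitely many such $p$, so for small $\varepsilon$ all of the bracketed terms are nonnegative. If instead $p(\partial)$ involves only derivatives along $W$, then $p(\partial)Tf=Tp(\partial)f$, because $T$ commutes with shifts along $W$. This proves (a).

Finally, choose $f\in H_m$ with $L(\partial)f=1$. Then $\mathrm E[f(\tilde z(x))]=\int f\rho+\varepsilon h(x-x_W)$, which proves (c). $\square$

We can now state the classification.

**Proposition 4.** *Let $P$ be a differential property.*

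*(a) If a localized transition preserves $P$, every moment of the noise of order less than $m(P)$ is independent of the state.*

*(b) If $\Gamma$ is polyhedral, some localized transition with uniformly bounded noise preserves $P$ and has a state-dependent moment of order $m(P)$.*

*(c) If $\Gamma$ is not polyhedral, every localized transition that preserves $P$ and whose reference law is determined by its moments is a translation.*

*(d) A localized transition other than a translation preserves $P$ if and only if $\mathcal N\ne\mathbb R^n$.*

Part (c) applies to any reference law with $\int\exp(c|z|)\,\nu(dz)<\infty$ for some $c>0$. This includes all bounded, normal, and Poisson laws. Part (d) is an existence statement: it says when there is at least one such transition.

**Proof.** A form of degree less than $m(P)$ that is divisible by every extreme form is zero. Proposition 2(b) therefore gives (a), and (c) follows because $m(P)=\infty$ in that case. Part (b) is Proposition 3 with $W=\{0\}$ and $L$ the least common multiple. If $\mathcal N=\mathbb R^n$, Proposition 2(a) gives $\nu_x=\nu$, which is one half of (d).

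Now suppose $\mathcal N\ne\mathbb R^n$. The set $\mathcal N$ is symmetric and contains $0$, and it is closed because $\mathcal E$ is compact. Choose a real, even, nonzero $\chi\in C_c^\infty$ whose support misses $\mathcal N$. For $p\in\mathcal E$, put
$$
\psi(y)=\int e^{i\xi\cdot y}\chi(\xi)\,d\xi,\qquad
\psi_p(y)=\int e^{i\xi\cdot y}\frac{\chi(\xi)}{p(-i\xi)}\,d\xi .
$$
These are real Schwartz functions, with $\int\psi=0$ and $p(-\partial)\psi_p=\psi$. By compactness, $|p|$ is bounded away from zero on the support of $\chi$, uniformly over $\mathcal E$. The $\psi_p$ thus decay faster than any power, uniformly in $p$. We can therefore take $\rho$ to be the probability density proportional to
$$
z\mapsto\sup\big\{|\psi(z+x)|+|\psi_p(z+x)|:|x|\le1,\ p\in\mathcal E\big\},
$$
and all of its moments are finite.

With $h$ as in the previous proof, let $\pi(x,y)=\rho(y-x)+\varepsilon h(x)\psi(y)$. For small $\varepsilon>0$ this defines a localized transition that is not a translation. For smooth $f$,
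$$
p(\partial)Tf(x)=\int\big[\rho(y-x)+\varepsilon\,(p(\partial)h)(x)\,\psi_p(y)\big]\,p(\partial)f(y)\,dy .
$$
The functions $p(\partial)h$ are uniformly bounded and supported in the unit ball. One choice of $\varepsilon$ therefore makes the bracket nonnegative for all $p\in\mathcal E$, and $T$ preserves $P$. $\square$

The following examples interpret Table 1 for localized transitions.

1. *Supermodular.* With two state variables, covariances may depend on the state. With three, all second moments must be constant, and dependence first appears at order three.

2. *$L^\natural$-Convex.* For $n=1$ this is ordinary convexity, and the variance may vary. For $n=2$ the covariance matrix must be constant, but third moments may vary.

3. *Convex and Supermodular.* In the plane, state dependence is possible, but it cannot be detected by any moment.

4. *Convex.* For $n\ge2$, no state dependence is possible.

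Localization cannot be dropped from Proposition 4 in general. Order $\mathbb R^3$ by a circular cone, and take nonzero vectors $u$ in that cone and $\xi$ in its dual. The deterministic transition $x\mapsto x+\tanh(\xi\cdot x)u$ has bounded noise and preserves monotonicity, although $\Gamma$ is not polyhedral.

### 4.3. Convexity Along a Set of Directions

For an important family of properties, we can dispense with localization. Let $D$ be a nonempty closed set of unit vectors, with $u$ and $-u$ identified. Call $f$ *$D$-convex* if it is convex on every line with direction in $D$. The extreme forms are the squares $(u\cdot\xi)^2$ for $u\in D$. These properties are "single-point" properties in the terminology of Smith and McCardle, so they also survive maximization over actions.

Let $W_D$ be the smallest subspace containing all but finitely many members of $D$. It exists because the intersection of two such subspaces is another.

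**Proposition 5.** *If a regular transition preserves $D$-convexity, every moment of its noise is constant along $W_D$. Conversely, some regular transition with uniformly bounded noise preserves $D$-convexity and has a moment that is nonconstant along every direction outside $W_D$.*

**Proof.** Fix $j$ and let $w(x,\xi)=\mathrm E[(\xi\cdot\tilde z(x))^j]$. Take $u\in D$ and $\xi\perp u$. The function $f(y)=(\xi\cdot(y-x))^j$ satisfies $(u\cdot\partial)^2f=0$. By Proposition 1, $Tf(x+tu)=w(x+tu,\xi)$ is affine in $t$. Being bounded, it is constant.

After mollifying $w$ in $x$, we may assume it is smooth. Writing $\partial_u$ for the derivative in $x$ along $u$, we have shown that $\partial_uw(x,\cdot)$ vanishes on $u^\perp$. If $u_0,\dots,u_j\in D$ are distinct, then $\partial_{u_0}\cdots\partial_{u_j}w(x,\cdot)$ is a form of degree $j$ that vanishes on $j+1$ distinct hyperplanes. It is therefore zero.

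Let $d\in W_D$. After any finite set is removed from $D$, the span of the remainder still contains $W_D$. We can thus choose disjoint finite sets $D_0,\dots,D_j\subset D$, each of which has $d$ in its span. Expanding the $i$th factor of $\partial_d^{\,j+1}$ in terms of $D_i$ shows that $\partial_d^{\,j+1}w=0$. On each line with direction $d$, the function $w(\cdot,\xi)$ is then a bounded polynomial and hence constant.

For the converse, apply Proposition 3 with $W=W_D$ and $L=\prod_{u\in D\setminus W_D}(u\cdot\xi)^2$. If this product is empty, use any nonzero linear form. $\square$

For componentwise convexity, $W_D=\{0\}$. For convexity along all nonnegative directions with $n\ge2$, we have $W_D=\mathbb R^n$. For convexity in each of several blocks of variables, the moments of the noise may depend only on the blocks that consist of a single variable.

### 4.4. Joint Convexity

For joint convexity, a direct argument requires only first moments and also measures the damage done by state dependence. Let $\theta$ range over a Euclidean space, and let the next state be $\tilde y(\theta)=A\theta+\tilde z(\theta)\in\mathbb R^n$, where $A$ is linear.

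**Proposition 6.** *Suppose $A$ has rank at least two, and $\mathrm E|\tilde z(\theta)|$ is finite and is $o(|\theta|)$ as $|\theta|\to\infty$.*

*(a) Suppose that, for every unit vector $\xi$ and real $b$, the function $\theta\mapsto\mathrm E[(\xi\cdot\tilde y(\theta)-b)^+]$ is uniformly within $\varepsilon\ge 0$ of a convex function. Then, for all such $\xi,b$ and all $\theta,\theta'$,*
$$
\big|\mathrm E[(\xi\cdot\tilde z(\theta)-b)^+]-\mathrm E[(\xi\cdot\tilde z(\theta')-b)^+]\big|\le4\varepsilon .
$$

*(b) $\mathrm E[f(\tilde y(\theta))]$ is convex in $\theta$ for every increasing convex Lipschitz $f$ if and only if the law of $\tilde z(\theta)$ is independent of $\theta$.*

**Proof.** Fix $b$ and let $G(\xi,\theta)=\mathrm E[(\xi\cdot\tilde z(\theta)-b)^+]$. If $\xi\cdot Ad=0$, then
$$
G(\xi,\theta+td)=\mathrm E[(\xi\cdot\tilde y(\theta+td)-\xi\cdot A\theta-b)^+].
$$
This is within $\varepsilon$ of a convex function of $t$ that is $o(|t|)$, and such a function is constant. Hence
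$$
|G(\xi,\theta)-G(\xi,\theta')|\le2\varepsilon\qquad\text{whenever }\xi\cdot A(\theta-\theta')=0. \tag{4}
$$

Now take arbitrary $\xi,\theta,\theta'$. By the rank assumption, there is a $d$ with $Ad\ne0$ and $\xi\cdot Ad=0$. Put $\theta_t=\theta+td$. The vector $A(\theta_t-\theta')$ has length of order $t$, and its inner product with $\xi$ is constant. There are therefore unit vectors $\xi_t$ orthogonal to it with $|\xi_t-\xi|=O(1/t)$. Apply (4) with $\xi$ to the pair $\theta,\theta_t$, and with $\xi_t$ to the pair $\theta_t,\theta'$. This gives
$$
|G(\xi,\theta)-G(\xi,\theta')|\le4\varepsilon+|\xi-\xi_t|\big(\mathrm E|\tilde z(\theta_t)|+\mathrm E|\tilde z(\theta')|\big).
$$
The last term tends to zero as $t\to\infty$, which proves (a).

In (b), sufficiency is clear. For necessity, taking $f(y)=y_i$ shows that $\mathrm E[\tilde z_i(\theta)]$ is convex. It is also $o(|\theta|)$, so it is constant. Every convex Lipschitz function becomes increasing when a suitable linear function is added, so (a) applies with $\varepsilon=0$. The functions $b\mapsto\mathrm E[(\xi\cdot\tilde z-b)^+]$ determine the laws of the projections $\xi\cdot\tilde z$, and these determine the law of $\tilde z$. $\square$

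The bound in (a) does not involve $|\theta-\theta'|$. Letting the noise change very slowly with the state therefore does not bring the transition close to being stochastically convex.

Neither hypothesis can be removed. Proposition 3, with $n=1$ and $L=\xi^2$, gives a counterexample of rank one. For the growth condition, fix $u\neq0$ and let $\tilde z(\theta)=\pm|\theta|u$ with equal probabilities. If $f$ is convex, then $f(y+tu)+f(y-tu)$ is jointly convex in $(y,t)$ and increasing in $t\ge0$. This transition thus preserves convexity, however small $u$ may be.

## 5. VALUE FUNCTIONS FOR MARKOV REWARD PROCESSES

Preservation of $P$ by the transition is a sufficient condition for the value function to inherit $P$. One might hope that a stationary value function, which averages over many periods, would inherit $P$ under weaker conditions. Fix $\delta\in(0,1)$ and let
$$
v=\sum_{k\ge0}\delta^kT^kr,\qquad R=(1-\delta)\sum_{k\ge0}\delta^kT^k .
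$$
Thus $Rr=(1-\delta)v$, and $R$ is the transition obtained by running the process for a geometrically distributed number of periods.

**Proposition 7.** *Let $P$ be a differential property and $T$ a localized transition. Suppose that, for one $\delta\in(0,1)$, $v$ satisfies $P$ whenever $r\in\mathcal C$ does. Then $T$ satisfies (2). Consequently, all four parts of Proposition 4 remain true when "preserves $P$" is replaced by this condition on value functions.*

**Proof.** By Minkowski's inequality, the $j$th moment of the displacement over $k$ periods is $O(k^j)$, uniformly in the initial state. The series for $Rf$ therefore converges locally uniformly for $f\in\mathcal C$, and $R$ is a regular transition. Define $R_0$ from $T_0$ in the same way. The resolvent identity gives
$$
Rf-R_0f=\frac{\delta}{1-\delta}\,R_0(T-T_0)Rf .
$$
The function $(T-T_0)Rf$ is integrable, and the translation $R_0$ preserves integrability. Hence $R$ is localized, and it preserves $P$ by hypothesis.

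Suppose $g\in\mathcal C$ and $p(\partial)g=0$ for some $p\in\mathcal E$. Put $f=g-\delta T_0g$, so that $p(\partial)f=0$. Proposition 2, applied to $R$, gives $Rf=R_0f=(1-\delta)g$. Applying $I-\delta T$ to both sides yields $f=g-\delta Tg$, so $Tg=T_0g$. This is (2).

The necessity statements in Proposition 4 used only (2). The transitions constructed there preserve $P$, so their value functions inherit $P$. $\square$

For the mine of §2.1, no localization or continuity is needed. Here $Tf(x)=\mathrm E[f(\kappa x+\tilde z(x))]$ is any Borel transition of the stated form.

**Proposition 8.** *Let $n\ge2$, $0<\kappa\le1$, $\sup_x\mathrm E|\tilde z(x)|<\infty$, and $\delta\in(0,1)$. Then $v$ is convex for every increasing convex Lipschitz reward if and only if the law of $\tilde z(x)$ is independent of $x$.*

**Proof.** Sufficiency is clear. For necessity, note that the expected distance between $\kappa^kx$ and the state after $k$ periods is $O(k)$, uniformly in $x$. For Lipschitz $r$, the function $Rr$ thus differs from $(1-\delta)\sum_k\delta^kr(\kappa^kx)$ by a bounded function.

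If $r$ is a coordinate function, $Rr$ is convex and within a bounded distance of a linear function, so it is affine. By adding linear functions, we see that $Rr$ is convex for every convex Lipschitz $r$.

Now take $r(y)=(\xi\cdot y-b)^+$. On each line orthogonal to $\xi$, the function $Rr$ is convex and bounded, hence constant. The law of $\xi\cdot y$ under $R$ therefore depends on $x$ only through $\xi\cdot x$. In other words, $R$ maps the space $V_\xi$ of bounded Borel functions of $\xi\cdot y$ into itself.

On the bounded Borel functions with the supremum norm,
$$
I-(1+\delta)R=\delta(\delta I-T)(I-\delta T)^{-1}.
$$
The spectrum of $T$ lies in the closed unit disc, where $|\delta-z|\le|1-\delta z|$. The displayed operator thus has spectral radius at most $\delta$. By the Neumann series, $R^{-1}=(I-\delta T)/(1-\delta)$ is a norm limit of polynomials in $R$. Since $V_\xi$ is closed, $T$ maps it into itself.

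It follows that the law of $\xi\cdot\tilde z(x)$ is constant on hyperplanes orthogonal to $\xi$. This is (4) with $\varepsilon=0$ and $A=\kappa I$, and the rest of the proof of Proposition 6 applies. $\square$

## 6. VALUE FUNCTIONS FOR MARKOV DECISION PROCESSES

We now return to the inventory model (1), where optimization might be expected to repair a lack of convexity. Assume that $\sup_y\mathrm E|\tilde\zeta(y)|<\infty$ and that $\mathrm E[f(y-\tilde\zeta(y))]$ is continuous in $y$ for each Lipschitz $f$.

Recall from Table 1 that $f$ is $L^\natural$-convex when $f(x-t\mathbf 1)$ is submodular in $(x,t)$, where $\mathbf 1=(1,\dots,1)$. The Hessian of any mollification of such a function is diagonally dominant with nonnegative diagonal, so $f$ is convex.

**Proposition 9.**

*(a) If $n\ge2$, the functions $v_k$ are convex for all $k$ and all costs allowed in §2.2 if and only if the law of demand is independent of the stock.*

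*(b) For every $n\ge1$, there is a bounded, nonnegative, stock-dependent demand such that every $v_k$ is $L^\natural$-convex whenever, in addition, $c$ is separable and $l$ is $L^\natural$-convex.*

**Proof.** Sufficiency in (a) is the argument of Smith and McCardle (2002, §6.3). For necessity, take $l(y)=(\xi\cdot y-b)^+$ with $|\xi|=1$, and take $c(a)=K|a|$ with $K>1$. The function $G(y)=\mathrm E[l(y-\tilde\zeta(y))]$ is continuous and differs from $l$ by at most a constant $C$. Therefore
$$
K|a|+G(x+a)\ge G(x)+(K-1)|a|-2C,
$$
and only orders with $|a|\le2C/(K-1)$ can improve on $a=0$. By continuity, $v_1\to G$ pointwise as $K\to\infty$. Thus $G$ is convex, and Proposition 6(a) applies with $A=I$ and $\varepsilon=0$.

For (b), apply Proposition 3 with $W=\{0\}$ and $L=\xi_1\cdots\xi_n(\xi_1+\dots+\xi_n)$. Let demand be a large constant vector minus the resulting noise. The corresponding transition $T$ preserves $L^\natural$-convexity.

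Suppose $v_{k-1}$ is nonnegative, $L^\natural$-convex, and of at most linear growth. Then $G=T(l+\delta v_{k-1})$ has the same properties, and
$$
v_k(x-t\mathbf 1)=\inf_{y\ge x}\Big\{\sum_ic_i(y_i-x_i)+G(y-t\mathbf 1)\Big\}.
$$
The objective is submodular in $(x,y,t)$ and the constraint set is a sublattice. The infimum is finite, and it is therefore submodular in $(x,t)$ (Topkis 1998, §2.7). The function $v_k$ is also nonnegative, convex, and at most $c(0)+G$, which completes the induction. $\square$

With one product, the extra conditions in (b) are automatic. With several, the proposition suggests a way to obtain convex value functions when demand depends on stock: work with a stronger property that has finitely many extreme inequalities.

## 7. SUMMARY

We have asked how far the hypothesis on transitions in the Smith–McCardle metatheorems extends beyond translations. Among differential properties and localized transitions, bounded state-dependent noise is possible exactly when the property has finitely many extreme inequalities. Their least common multiple identifies the first moment that may vary. For joint convexity in two or more dimensions and noise of sublinear expected size, the linear translation property is necessary as well as sufficient. We have not classified nonlocalized transitions for general cones, nor general properties that combine inequalities of different orders.

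## APPENDIX

**Proof of Proposition 1.** Sufficiency holds because $\mathcal E$ generates $\Gamma$. For necessity, suppose $T$ preserves $P$. Fix a nonnegative $\varphi\in C_c^\infty$ and, for $p\in\Gamma$, define
$$
\Lambda_p(f)=\int(p(-\partial)\varphi)(x)\,Tf(x)\,dx=\int f\,d\lambda_p .
$$
By regularity, $\lambda_p$ is a finite signed measure whose absolute moments are all finite. By hypothesis, $\Lambda_p(f)\ge0$ when $f$ satisfies $P$. Since $\varphi$ is arbitrary, it suffices to show that, for $p\in\mathcal E$, this inequality holds whenever $f$ satisfies $P_p$.

*Step 1: A positive representation.* Let $S=\mathbb R^n\cup\{\infty\}$ be the one-point compactification. Let $F$ be the space of sums of a function in $C_c^\infty$ and a form of degree $s$. For $f\in F$, define $Jf(y)\in H_s^*$ by
$$
Jf(y)(q)=q(\partial)f(y).
$$
The function $Jf$ is constant outside a compact set, so $J$ maps $F$ into $C(S,H_s^*)$. Each constant $M\in H_s^*$ equals $Jf_M$ for a unique form $f_M$ of degree $s$. The map $J$ is injective: if $Jf=0$, the value at $\infty$ shows that $f$ has compact support, and $f$ is a polynomial.

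Let $\mathcal K$ be the cone of functions in $C(S,H_s^*)$ all of whose values are nonnegative on $\Gamma$. Since $B$ is compact, the constant $M_0=Jf_{M_0}$ is an interior point of $\mathcal K$.

We use Krein's extension theorem (Schaefer 1971, §V.5). It states that if a subspace of a normed space meets the interior of a convex cone, then any linear functional on the subspace that is nonnegative on the cone extends to a continuous functional that is nonnegative on the cone. Apply it to $Jf\mapsto\Lambda_p(f)$. By the Riesz representation theorem, the extension has the form
$$
G\mapsto\int_S G(y)(q_y)\,\sigma(dy),
$$
where $\sigma$ is a finite nonnegative measure and $y\mapsto q_y\in H_s$ is Borel with unit norm.

Test this functional on $G(y)=\psi(y)M$, with $\psi\ge0$ continuous and $M$ in a countable dense subset of the dual cone of $\Gamma$. This shows that $q_y\in\Gamma$ for $\sigma$-almost every $y$. After rescaling $\sigma$, we may assume $q_y\in B$. Then
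$$
\Lambda_p(f)=\int_SJf(y)(q_y)\,\sigma(dy)\quad(f\in F),\qquad \sigma(S)=\Lambda_p(f_{M_0}). \tag{A1}
$$

*Step 2: Only $p$ occurs.* First let $p$ be an exposed point of $B$. Then there is an $M\in H_s^*$ with $M(p)=0$ and $M>0$ on $B\setminus\{p\}$. The form $f_M$ satisfies $P$, so $p(\partial)Tf_M\ge0$. We claim that equality holds.

In case (a), $Tf_M=T_0f_M+g$ with $g$ integrable, and $p(\partial)T_0f_M=M(p)=0$. Thus $p(\partial)g$ is a nonnegative measure. Take a nonnegative $\chi\in C_c^\infty$ equal to one near the origin. The integral of $\chi(x/t)$ against this measure is
$$
t^{-s}\int(p(-\partial)\chi)(x/t)\,g(x)\,dx,
$$
which tends to zero as $t\to\infty$. The measure is therefore zero.

In case (b), $p$ is a positive multiple of some generator $(u\cdot\xi)^2$, and $f_M(y)=y^\top Qy$ for a symmetric $Q$ with $u^\top Qu=0$. Linear functions and their negatives satisfy $P$. The bounded function $b(x)=\mathrm E[\tilde z(x)]$ is thus affine along $u$, and hence constant along $u$. It follows that
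$$
Tf_M(x+tu)=f_M(x+tu)+2(x+tu)^\top Qb(x)+\mathrm E[f_M(\tilde z(x+tu))]
$$
is an affine function of $t$ plus a bounded one. Being convex, it is affine. This proves the claim.

In either case $\Lambda_p(f_M)=0$. By (A1), $M(q_y)=0$, and hence $q_y=p$, for $\sigma$-almost every $y$. The point $\infty$ contributes nothing when $f$ has compact support. Restricting $\sigma$ to $\mathbb R^n$, we obtain the intertwining relation
$$
\Lambda_p(f)=\int_{\mathbb R^n}p(\partial)f\,d\sigma\qquad(f\in C_c^\infty). \tag{A2}
$$

By Straszewicz's theorem, the exposed points of a compact convex set in a finite-dimensional space are dense in its extreme points (Rockafellar 1970, Theorem 18.6). Any $p\in\mathcal E$ is thus a limit of exposed points $p_i$. The corresponding measures have masses at most $\Lambda_{p_i}(f_{M_0})$, and these are bounded. Passing to a vaguely convergent subsequence gives (A2) for $p$, again with a finite nonnegative measure $\sigma$.

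*Step 3: Functions of polynomial growth.* Equation (A2) says that $\lambda_p=p(-\partial)\sigma$ as distributions. In terms of characteristic functions,
$$
\hat\lambda_p(\xi)=i^sp(\xi)\hat\sigma(\xi).
$$
The left side is infinitely differentiable, because $\lambda_p$ has finite absolute moments of all orders.

Fix $\xi$ with $p(\xi)\ne0$. Since $\hat\sigma$ is bounded, $\hat\lambda_p(t\xi)=O(|t|^s)$. Hence $\hat\lambda_p(t\xi)/t^s$ extends to an infinitely differentiable function of $t$, and so $t\mapsto\hat\sigma(t\xi)$ is infinitely differentiable. A finite nonnegative measure on the line whose characteristic function has a derivative of order $2j$ at zero has a finite moment of order $2j$ (Lukacs 1970, §2.3). Thus $\xi\cdot y$ has finite moments of all orders under $\sigma$. The vectors $\xi$ with $p(\xi)\ne0$ span $\mathbb R^n$, so $\sigma$ has finite moments of all orders.

Now let $f$ be smooth in the sense of §3.3. Apply (A2) to $f(y)\chi(y/t)$, with $\chi$ as above, and let $t\to\infty$. Dominated convergence shows that (A2) holds for $f$. In particular, $\Lambda_p(f)\ge0$ if $p(\partial)f\ge0$. Mollification extends this to every $f\in\mathcal C$ that satisfies $P_p$. $\square$

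## REFERENCES

Bergman, Y. Z., B. D. Grundy, Z. Wiener. 1996. General properties of option prices. *J. Finance* **51** 1573–1610.

Chafaï, D., A. Joulin. 2013. Intertwining and commutation relations for birth–death processes. *Bernoulli* **19** 1855–1879.

Ekström, E., J. Tysk. 2007. Convexity preserving jump-diffusion models for option pricing. *J. Math. Anal. Appl.* **330** 715–728.

Feng, Q., J. G. Shanthikumar. 2018. Supply and demand functions in inventory models. *Oper. Res.* **66** 77–91.

Herbst, I., L. Pitt. 1991. Diffusion equation techniques in stochastic monotonicity and positive correlations. *Probab. Theory Related Fields* **87** 275–312.

Hofstätter, G. C., J. Knoerr. 2023. Equivariant endomorphisms of convex functions. *J. Funct. Anal.* **285**. arXiv:2207.09758.

Janson, S., J. Tysk. 2004. Preservation of convexity of solutions to parabolic equations. *J. Differential Equations* **206** 182–226.

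Lions, P.-L., M. Musiela. 2006. Convexity of solutions of parabolic equations. *C. R. Math.* **342** 915–921.

Lukacs, E. 1970. *Characteristic Functions*, 2nd ed. Griffin, London.

Meester, L. E., J. G. Shanthikumar. 1999. Stochastic convexity on general space. *Math. Oper. Res.* **24** 472–494.

Rockafellar, R. T. 1970. *Convex Analysis*. Princeton University Press, Princeton, NJ.

Schaefer, H. H. 1971. *Topological Vector Spaces*. Springer-Verlag, New York.

Shaked, M., J. G. Shanthikumar. 1988. Stochastic convexity and its applications. *Adv. Appl. Probab.* **20** 427–446.

Smith, J. E., K. F. McCardle. 2002. Structural properties of stochastic dynamic programs. *Oper. Res.* **50** 796–809.

Topkis, D. M. 1998. *Supermodularity and Complementarity*. Princeton University Press, Princeton, NJ.
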